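# STABILITY OF VECTOR OPTIMIZATION PROBLEMS WITH LINEAR CRITERIA ON A COMPACT SET: A SHORT PROOF OF KOZERATSKAYA'S CRITERION

Claude

*Autonomous unpublished manuscript*

This note follows up [1–3] and concerns the problem

$$(C,X):\quad \text{“max”}\ \{Cx : x\in X\}, \tag{1}$$

in which the rows of $C\in R^{L\times n}$ are the criteria and $X\subset R^n$ is a nonempty compact set, with no convexity or discreteness assumed. The main theorem of Kozeratskaya [1, Proposition 6] says that (1) is stable in the decision space under perturbations of $C$ exactly when the closure of the Pareto set equals the set of weakly efficient points. For related work on integer problems see [3, 4], and for continuous criteria see [5].

Sec. 1 fixes the terminology.

Sec. 2 proves the theorem from the definitions, under its original hypotheses. The simplification is in the necessity part, which in [1] rests on properties of perturbed cones imported from [2, 3]. Here they are replaced by one fact: a matrix with positive entries takes a nonzero nonnegative vector to a positive vector.

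Sec. 3 obtains the companion criterion in the space of alternatives by the same argument. It is stated in [1] for bounded $X$. We prove it for compact $X$ and show that it fails without closedness.

Sec. 4 shows that, for compact $X$, all but countably many problems on a certain curve through $C$ are stable. This gives the density of stable problems asserted in [1].

**1.** Vector inequalities, including strict ones, are read componentwise. A point $x\in X$ is *efficient* if no $y\in X$ has $C(y-x)\ge 0$ and $C(y-x)\ne0$. It is *weakly efficient* if no $y\in X$ has $C(y-x)>0$. Since $X$ is never perturbed, we denote the sets of such points by $\Pi(C)$ and $P(C)$, respectively.

For a set $M$, put $CM=\{Cx:x\in M\}$ and $O_\varepsilon M=\{x:\operatorname{dist}(x,M)\le\varepsilon\}$. The sets $O_\varepsilon M$, $\varepsilon>0$, are closed, and their intersection is the closure $\operatorname{cl}M$. The choice of norms is immaterial. The following notions are those of [1, Definitions 3 and 4].

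**Definition 1.** Problem (1) is *stable in the decision space* if, for each $\varepsilon>0$, all matrices $D$ sufficiently close to $C$ satisfy

$$\varnothing\ne\Pi(D)\subseteq O_\varepsilon\Pi(C).$$

**Definition 2.** Problem (1) is *stable in the space of alternatives* if, for each $\varepsilon>0$, all matrices $D$ sufficiently close to $C$ satisfy

$$\varnothing\ne D\Pi(D)\subseteq O_\varepsilon\big(C\Pi(C)\big).$$

**2.** We need two observations, both valid for an arbitrary set $X$.

**Proposition 1.** If $D_k\to C$, $x_k\in\Pi(D_k)$, and $x_k\to x\in X$, then $x\in P(C)$. In particular, $X\cap\operatorname{cl}\Pi(C)\subseteq P(C)$.

**Proof.** If $C(y-x)>0$ for some $y\in X$, then $D_k(y-x_k)>0$ for large $k$, contrary to $x_k\in\Pi(D_k)$. For the last assertion take $D_k=C$. Q.E.D.

**Proposition 2.** If $C=AD$ and all entries of the matrix $A$ are positive, then $P(C)\subseteq\Pi(D)$.

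**Proof.** If $x\in X\setminus\Pi(D)$, then $D(y-x)$ is nonnegative and nonzero for some $y\in X$. Hence $C(y-x)=AD(y-x)>0$, and $x\notin P(C)$. Q.E.D.

Let $J$ be the $L\times L$ matrix of ones, and put $C_t=e^{-tJ}C$ for real $t$. Then $C=e^{tJ}C_t$, and $e^{tJ}=I+tJ+t^2J^2/2+\cdots$ has positive entries for $t>0$. Thus

$$P(C)\subseteq\Pi(C_t)\ \text{ for all } t>0,\qquad C_t\to C\ \text{ as } t\to0. \tag{2}$$

**Proposition 3 (Kozeratskaya's criterion).** Let $X$ be nonempty and compact. Stability of (1) in the decision space is equivalent to the equality $\operatorname{cl}\Pi(C)=P(C)$.

**Proof.** Suppose that (1) is stable. Given $\varepsilon>0$, relation (2) with small $t>0$ yields $P(C)\subseteq\Pi(C_t)\subseteq O_\varepsilon\Pi(C)$. Hence $P(C)\subseteq\operatorname{cl}\Pi(C)$. Proposition 1 gives the reverse inclusion.

Suppose that (1) is unstable. No set $\Pi(D)$ is empty, because a point maximizing the sum of the components of $Dx$ on $X$ is efficient. So there are $\varepsilon>0$, $D_k\to C$, and $x_k\in\Pi(D_k)$ with $\operatorname{dist}(x_k,\Pi(C))>\varepsilon$. A subsequence of $\{x_k\}$ converges to some $x\in X$. Then $x\notin\operatorname{cl}\Pi(C)$, while $x\in P(C)$ by Proposition 1. Q.E.D.

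This completes the proof of the main theorem. For an arbitrary $X$, its first paragraph shows that stability implies $P(C)=X\cap\operatorname{cl}\Pi(C)$. This is [1, Proposition 5], with the closure taken in $X$.

Let us separate what is borrowed from what has changed. Proposition 1 and the compactness argument are standard and appear in essence in [1]. The perturbed matrices also come from [1–3]. Indeed, $J^2=LJ$ gives

$$C_t=C-\frac{\tau}{L}JC,\qquad \tau=1-e^{-Lt}, \tag{3}$$

which is the family used in [1], taken with equal weights. The idea behind Proposition 2 is familiar as well. It is the matrix form of the weighted-sum principle, a special case of it is quoted in [1, Proposition 3] from [3], and linear transformations of criteria are studied in [6, 7].

The change consists in viewing the *original* criteria as positive combinations of the *perturbed* ones, which makes (2) immediate. In [1] that inclusion is a separate result (Proposition 4 there). Its derivation splits the original and the perturbed ordering cones into three parts each, and uses three inclusions between them for whose proofs the reader is sent to [2, 3]. None of this is needed above. The comparison is made with [1] because its proof is the simplest known to me for a general compact $X$. I have not examined the full texts of [2–7] for the same shortcut.

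**3.** The argument carries over to criterion values.

**Proposition 4.** Let $X$ be nonempty and compact. Stability of (1) in the space of alternatives is equivalent to the equality $\operatorname{cl}\big(C\Pi(C)\big)=CP(C)$.

**Proof.** Suppose that (1) is stable in this sense, and let $x\in P(C)$ and $\varepsilon>0$. By (2), $C_tx\in C_t\Pi(C_t)\subseteq O_\varepsilon(C\Pi(C))$ for small $t>0$. Letting $t\to0$ and then $\varepsilon\to0$, we get $Cx\in\operatorname{cl}(C\Pi(C))$. For the reverse inclusion, compactness and Proposition 1 give $\operatorname{cl}(C\Pi(C))=C\operatorname{cl}\Pi(C)\subseteq CP(C)$.

Suppose that (1) is unstable. As before, there are $\varepsilon>0$, $D_k\to C$, and $x_k\in\Pi(D_k)$ such that $\operatorname{dist}(D_kx_k,C\Pi(C))>\varepsilon$ and, along a subsequence, $x_k\to x\in P(C)$. Along that subsequence $D_kx_k\to Cx$, so $Cx$ lies in $CP(C)$ but not in $\operatorname{cl}(C\Pi(C))$. Q.E.D.

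In [1, Proposition 13] the set $X$ is assumed only to be nonempty and bounded. In that generality both implications fail.

**Example 1.** Let $n=1$ and let $X$ be the open interval $(0,1)$.

For $L=1$ and $C=0$, both sides of the equality in Proposition 4 are $\{0\}$. Yet the problem is unstable, since $\Pi(D)=\varnothing$ for all $D\ne0$.

For $L=2$ and $Cx=(x,-x)$, every $D$ near $C$ has entries of opposite signs, so $\Pi(D)=P(D)=X$. Also $Dx\to Cx$ uniformly on $X$ as $D\to C$. The problem is therefore stable in both senses. Yet neither $P(C)$ nor $CP(C)$ is closed, so the equalities in Propositions 3 and 4 both fail.

**4.** Proposition 2 also shows that instability is exceptional. We adapt the usual proof that a monotone function has at most countably many jumps. A result in a similar spirit is Dubov's regularization [8], which produces an almost surely stable problem.

**Proposition 5.** Let $X$ be nonempty and compact, and let $C$ be arbitrary. The set $T$ of real $t$ for which $(C_t,X)$ is unstable in the decision space is at most countable.

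**Proof.** For $t\in T$, Propositions 1 and 3 provide a point of $P(C_t)$ outside $\operatorname{cl}\Pi(C_t)$. Choose a ball $B_t$ with rational center and radius that meets $P(C_t)$ and misses $\Pi(C_t)$. Let $s<t$ be elements of $T$. Since $C_s=e^{(t-s)J}C_t$, Proposition 2 gives $P(C_s)\subseteq\Pi(C_t)$. So $B_s$ meets $\Pi(C_t)$, and $B_s\ne B_t$. Thus $t\mapsto B_t$ is an injection of $T$ into a countable set. Q.E.D.

Letting $t\to0$ outside $T$, we recover [1, Corollary 4].

**COROLLARY.** For a nonempty compact $X$, the matrices $C$ for which (1) is stable in the decision space are dense in $R^{L\times n}$.

In [1] density is deduced from Proposition 8 there, which claims stability of the family (3) throughout some interval $0<\tau\le\tau_0$. The number $\tau_0$ in that proof depends on $\varepsilon$, and the claim itself can fail.

**Example 2.** Let $L=n=2$ and $Cx=(x_2+x_1,\ x_2-x_1)$. By (3),

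$$C_tz=\big((1-\tau)z_2+z_1,\ (1-\tau)z_2-z_1\big),$$

so $C_tz>0$ means $|z_1|<(1-\tau)z_2$. Let $X$ be the compact set consisting of the origin and the points

$$a_j=(2^{-j},0),\qquad b_j=a_j+8^{-j}(1-1/j,\ 1),\qquad j\ge2.$$

Fix $k\ge2$ and take $\tau=1/k$. The vector $C_t(b_k-a_k)$ has a positive first component and a zero second component, so $a_k\notin\Pi(C_t)$. Since $a_k$ is isolated in $X$, it lies outside $\operatorname{cl}\Pi(C_t)$.

Now let $z=y-a_k$ with $y\in X$, $y\ne b_k$. Either $z_2=0$, or $y=b_j$ with $j\ne k$, in which case $|z_1|\ge2^{-j-1}-8^{-j}\ge8^{-j}=z_2$. In neither case is $C_tz>0$, so $a_k\in P(C_t)$. By Proposition 3, the problem is unstable in the decision space for every $\tau=1/k$, $k\ge2$. The set $T$ of Proposition 5 can therefore accumulate at zero from the right.
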